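# Exploiting the Structure of Change in Polynomial Time: Recurring Halfspaces under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees independent examples from a fixed, unknown distribution on ℝ^d. They are labelled by a target that switches among k unknown halfspaces, on an unknown schedule fixed in advance. We show that the sequence can be predicted with average error ε whenever the average switching frequency is at most poly(ε/k), a rate that does not depend on the dimension. The required sequence length and the time per example are polynomial in d, k, 1/ε and the bit length of the examples. There is no margin assumption and no restriction on the distribution. The result extends to Massart noise and, for each fixed r, to targets that range over k unknown r-dimensional subspaces, so that no concept need ever recur exactly. We also show that small changes behave differently from rare ones. For any constant drift rate, efficient statistical query algorithms cannot predict a target that drifts between two halfspaces.

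**Keywords:** computational learning theory, concept drift, switching concepts, halfspaces, tracking

## 1. Introduction

A changing system often returns to a few operating modes. Each mode may take many examples to learn, and yet last only briefly on any one visit. The learner must then combine evidence from different visits, without being told when they begin or which belong together. We ask whether this can be done efficiently.

We use the model of Bartlett, Ben-David and Kulkarni (2000). At time t the learner receives a point x_t from a fixed distribution P, labelled by a concept f_t, and the sequence of concepts obeys some constraint. Suppose that it visits k unknown halfspaces in ℝ^d and switches at a fraction Δ of the time steps. Learning afresh after each switch requires Δ to be of order ε/d. The counting bound of Bartlett et al. (their Theorem 2) shows that long sequences can be estimated as soon as Δ log(k/Δ) is a small multiple of ε, whatever the dimension. That bound assumes that a consistent legal sequence can be found, and the authors leave computation aside. Pooling the data does not work. If the target is f half of the time and −f otherwise, the pooled labels are independent of the points.

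Our main result (Theorem 7) shows that a dimension-free rate is attainable in polynomial time. Its simplest case is as follows.

> For every fixed distribution, every k halfspaces, and every schedule fixed in advance with switching frequency at most (ε/k)^C, the sequence can be predicted with average error ε. The required length and the time per example are polynomial in d, k, 1/ε and the bit length of the points. Here C is a universal constant.

Only the average frequency is constrained, so a concept may last for a single step. More generally, the weight vector may be chosen anew at each switch from a union of k unknown subspaces of dimension r. The exponents of k and 1/ε then become O(r²). Our exponents are large, and we do not reach the statistical rate, which is logarithmic in k. Our hypotheses are efficiently evaluable circuits rather than halfspaces.

Blum and Chalasani (1992) began the computational study of switching concepts, with algorithms for two DNF formulas of bounded term size and, using queries, for two monotone disjunctions. Bousquet and Warmuth (2002) exploit recurrence in time linear in the size of the class, which is exponential for halfspaces. Herbster, Pasteris and Tse (2020) give an efficient algorithm for recurring linear and kernel predictors, even on adversarial sequences. Their bound depends on the margin, which can be exponentially small in our setting. Assos, Brahmbhatt and Hazan (2026) prove a conditional computational lower bound for online convex optimization with only two recurring comparators, and ask which assumptions allow recurrence to be exploited efficiently. We know of no published algorithm with our guarantee, even for k = 2.

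When the switching times are revealed, the problem becomes multitask learning. Balcan, Blum and Vempala (2015) learn halfspaces in a shared subspace under log-concave distributions, learning some of the tasks from scratch. Bairaktari et al. (2023) assume a margin and a small set of shared features. Aliakbarpour et al. (2024) give distribution-free sample bounds without efficient algorithms. For mixed linear regression, Kong et al. (2020) use pairs of examples from one task to find informative directions. Jain et al. (2023) also filter tasks by comparison with a reference task. We use both ideas.

Helmbold and Long (1994) bound the size of the changes rather than their frequency. Ma et al. (2026) give efficient algorithms for drifting halfspaces with a margin. Statistically, Bartlett et al. reduce small changes to rare ones. Theorem 9 shows that our result has no statistical query counterpart for small changes.

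The main difficulty is that, without a margin, the evidence we can find about a halfspace may lie in a region of probability 1/poly(d). A typical visit contains no example from that region. We therefore use pairs of consecutive examples, gathered over the whole batch, to cover much of the domain with such regions. Because there are few concepts, the regions can be given signs and added up to form one test whose strength does not depend on d. A single visit is long enough to evaluate this test.

The removal of one region at a time follows Blum et al. (1998) and Diakonikolas, Gouleakis and Tzamos (2019), who learn a single noisy halfspace. We also use the algorithmic Forster (2002) transform of Diakonikolas, Kane and Tzamos (2021), and an update rule of the kind used by Feldman (2012).

Section 2 fixes notation. Section 3 estimates the concepts from a batch of examples, and Section 4 turns this into online prediction. Section 5 treats other kinds of change.

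## 2. Basic notation

Let P be a distribution whose support X consists of nonzero vectors in ℤ^d with coordinates of at most b bits. The learner knows neither P nor X. We write ⟨g,h⟩ = E_P[gh] and ‖g‖₁ = E_P|g|. For a random variable Z we write ‖Z‖ = (E Z²)^{1/2}. We set sign(0) = 1.

A *rule* is a function g : X → [−1,1]. It gives a point x a random label y ∈ {−1,1} with mean g(x). The error of a hypothesis h : X → {−1,1} is

$$\operatorname{err}(h,g)=\Pr(h(x)\ne y)=\tfrac12\,(1-\langle h,g\rangle).$$

**Definition 1.** Let U₁,…,U_k be subspaces of ℝ^d of dimension at most r. Let ν₁,…,ν_k : X → [0,ν] be arbitrary functions, where 0 ≤ ν < 1/2. The associated *(k,r,ν)-family* 𝒢 consists of the rules

$$g(x)=(1-2\nu_i(x))\operatorname{sign}(w\cdot x),$$

where 1 ≤ i ≤ k, w ∈ U_i, and w·x ≠ 0 for all x ∈ X.

In a sequence of rules g₁,…,g_n, time t is *irregular* if g_t ∉ 𝒢, or if t > 1 and g_t ≠ g_{t−1}. The sequence is *Δ-legal* if at most Δn times are irregular.

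The sequence is fixed in advance. The examples (x_t,y_t) are independent, with x_t drawn from P and labelled by g_t. The learner knows k, r and ν, but not the subspaces, the noise functions or the irregular times.

The case r = 1, ν = 0 covers k recurring halfspaces. Thresholds, and points on a boundary, are handled by appending a constant coordinate and perturbing the threshold. This raises r by at most one, and not at all for k fixed halfspaces.

The halfspaces with w ∈ U_i have VC-dimension at most r. By Haussler (1995), they have a cover of radius ζ in probability of disagreement, of size at most e(r+1)(2e/ζ)^r. Applying this with radius ζ/4, we can partition 𝒢, for any 0 < ζ ≤ 1, into at most

$$\kappa(\zeta)=k\,(120/\zeta)^r \tag{1}$$

classes of ‖·‖₁-diameter at most ζ. These partitions are used only in the analysis.

Fix 0 < ε ≤ 1/2 and define

$$\theta=\frac{\varepsilon^2}{2kr^2},\qquad \beta=\frac{\varepsilon\theta}{80},\qquad \chi=\frac{\beta^4}{64\,\kappa(\beta^2/4)},\qquad \gamma=\frac{\chi}{20},\qquad \alpha=\frac{\varepsilon}{\kappa(\gamma)}. \tag{2}$$

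All of these are at least (ε/kr)^{O(r²)}, and none depends on d or b. We call a quantity *polynomial* if it is at most (db)^{O(1)}(kr/ε)^{O(r²)}. Sample sizes will never depend on b.

The next result is Theorem 1.4 of Diakonikolas, Kane and Tzamos (2021), combined with their uniform convergence bound (Proposition 2.4).

**Lemma 2.** *There is an algorithm that takes poly(d, log(1/δ)) samples from any distribution Q on X, runs in time poly(d, b, log(1/δ)), and returns a nonzero subspace V and an invertible linear map M : V → V. Put u(x) = Mx/‖Mx‖₂ for x ∈ V, and u(x) = 0 otherwise. With probability at least 1−δ, every unit vector v ∈ V satisfies E_Q(v·u(x))² ≥ 1/(4d).*

Real numbers are kept to polynomially many bits. Besides this inequality, we use only that ‖u(x)‖₂ ≤ 1, that u(x) is a positive multiple of Mx on V, and that u vanishes off V.

Our algorithms make four kinds of *call*:

- estimating a bounded expectation to inverse-polynomial accuracy;
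- sampling conditionally on an event of inverse-polynomial probability;
- applying Lemma 2;
- approximately maximizing a concave function by projected stochastic gradient ascent.

Each call has a fixed budget of time and samples, so our resource bounds hold unconditionally. The number of calls does not depend on these budgets. Polynomial budgets therefore make the probability that any call fails as small as we need. We analyse the *ideal run*, in which the answer to a failed call is replaced by a correct one, and we account for the failure probability separately.

## 3. Estimation from a batch

We first show how to find a test that distinguishes a population of rules from a current guess. Let ρ : X → [−2,2] be a random function, and put

$$K(x,x')=E[\rho(x)\rho(x')].$$

A *pair source for ρ with bias η* returns independent triples (x,x′,Z). Here x and x′ are independent draws from P, |Z| ≤ 4, and the function K̃(x,x′) = E[Z | x,x′] satisfies

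$$|\tilde K(x,x')-K(x,x')|\le\eta\qquad\text{for all }x,x'\in X.$$

Since this bound is pointwise, it survives conditioning on regions of very small probability.

For A ⊆ X, let z_A = E_{x∼P}[ρ(x) | x ∈ A], with z_A = 0 if A is empty. This is a random variable through ρ, and ‖z_A‖ ≤ 2. The next lemma is proved in Appendix A.

**Lemma 3.** *Let R ⊆ X be given by a circuit of polynomial size, with P(R) ≥ ε. Suppose that, with probability at least 1/2, there is a w ∈ U₁ ∪ … ∪ U_k such that*

$$w\cdot x\ne0\quad\text{and}\quad\rho(x)\operatorname{sign}(w\cdot x)\ge\varepsilon\qquad\text{for all }x\in R. \tag{3}$$

*Given a pair source with bias θ/4, the ideal run of a polynomial-time algorithm returns a collection 𝒜 of disjoint subsets of R, each of at least inverse-polynomial probability, such that*

$$E\sum_{A\in\mathcal A}P(A\mid R)\,\|z_A\|\ \ge\ \theta/40 .$$

Each set in 𝒜 may be too small to detect with a dimension-free number of examples. We now combine them.

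**Lemma 4.** *Assume the hypotheses of Lemma 3, and let the pair source have bias χ/2. Suppose also that there is a fixed ψ : X → [−1,1] such that ρ = g − ψ on some event, for a random g ∈ 𝒢, and ρ = 0 off that event. Then the ideal run of a polynomial-time algorithm returns φ : X → {−1,0,1} such that, with probability at least θ/160,*

$$\|\langle\rho,\varphi\rangle\|\ge\chi .$$

**Proof:** Since χ/2 ≤ θ/4, we may apply Lemma 3. The sum in that lemma lies in [0,2], so it is at least θ/80 with probability at least θ/160. Assume that this happens. Then Σ P(A)‖z_A‖ ≥ β, and the Cauchy–Schwarz inequality gives Σ P(A)‖z_A‖² ≥ β².

We first show that the z_A are correlated. Take the partition (1) with ζ = β²/4, write κ = κ(ζ), and choose a representative g_Γ of each class Γ. Define z′_A in the same way as z_A, but with g replaced by the representative of its class. All the z′_A lie in one space of random variables of dimension at most κ. Let Π be the orthogonal projection onto this space. By Jensen's inequality and the disjointness of the sets,

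$$\sum_A P(A)\|z_A-\Pi z_A\|^2\le\sum_A P(A)\|z_A-z'_A\|^2\le\max_{\Gamma,\ g\in\Gamma}E_P(g-g_\Gamma)^2\le2\zeta=\beta^2/2 .$$

So the operator S = Σ P(A) z_A ⊗ z_A satisfies tr(ΠS) ≥ β²/2. Since tr(ΠS)² ≤ κ tr(S²),

$$\sum_{A,A'}P(A)P(A')\,\big(E[z_Az_{A'}]\big)^2=\operatorname{tr}(S^2)\ge\frac{\beta^4}{4\kappa}.$$

We have |E[z_A z_{A′}]| ≤ 4 and Σ P(A′) ≤ 1. Hence some A′ satisfies

$$\sum_A P(A)\,\big|E[z_Az_{A'}]\big|\ \ge\ \frac{\beta^4}{16\kappa}=4\chi. \tag{4}$$

Now P(A) E[z_A z_{A′}] = E[1_A(x) K(x,x′) | x′ ∈ A′]. Replacing K by K̃ changes this by at most P(A)χ/2. Estimate the resulting quantity to within χ/(2|𝒜|), and call the estimate c(A,A′). For each A′, the absolute errors in these estimates of P(A) E[z_A z_{A′}] sum to at most χ.

The algorithm chooses A′ to maximize Σ_A |c(A,A′)|. By (4) the maximum is at least 3χ. It returns

$$\varphi=\sum_A\operatorname{sign}(c(A,A'))\,1_A .$$

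Then ⟨ρ,φ⟩ = Σ_A sign(c(A,A′)) P(A) z_A, so E[⟨ρ,φ⟩ z_{A′}] ≥ 2χ. Since ‖z_{A′}‖ ≤ 2, the result follows. (If 𝒜 is empty, the algorithm returns φ = 0.) □

We apply these tests to short stretches of the data. Put

$$B=\frac{1+\ln(2/\alpha)}{\gamma^2},\quad J=\Big\lceil\frac{640B}{\theta}\Big\rceil,\quad m=\Big\lceil\frac{2\ln(16J)}{\gamma^2}\Big\rceil,\quad L=Jm+2,\quad \Delta_0=\frac{\alpha\chi}{32L}.$$

These numbers also do not depend on d or b. From now on, *class* refers to one fixed partition (1) with ζ = γ.

**Definition 5.** A *window* of a batch of N examples consists of L consecutive positions, taken cyclically from a uniformly random start. It is *pure* if it does not wrap around and all its rules are the same member of 𝒢. A class Γ is *heavy* in the batch if, with probability at least α, a window is pure with rule in Γ. A list of hypotheses *serves* Γ if it contains an h with err(h,g) ≤ ν + 4ε for all g ∈ Γ.

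If the batch is Δ₀-legal and N ≥ 1/Δ₀, then

$$\Pr(\text{a window is not pure})\le L(\Delta_0+1/N)\le\alpha\chi/16. \tag{5}$$

**Theorem 6.** *There are a polynomial N and a polynomial-time algorithm with the following property. Given N examples from a Δ₀-legal sequence, it returns a list of at most 3J/α² hypotheses which, with probability at least 1−2ε, serves every heavy class.*

**Proof:** We first suppose that each window we draw comes with fresh examples. We remove this supposition at the end.

Divide the first Jm positions of a window into J groups of size m. The last two positions are kept for the pair source. Given tests φ₁,φ₂,…, the *jth score* of a window is the average of yφ_j(x) over its jth group. Suppose that the window is pure with rule g, and that φ_j is chosen independently of that group. Then Hoeffding's inequality gives

$$\Pr\big(|\text{score}-\langle g,\varphi_j\rangle|>\gamma\big)\le2e^{-m\gamma^2/2}\le\frac1{8J}. \tag{6}$$

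*One run.* Draw a *reference* window and set ψ₁ = 0. Stage j constructs a test φ_j and records the jth score a_j of the reference. Another window *survives to stage j* if its ith score is within 3γ of a_i for every i < j. For j = 1,…,J, do the following.

1. Let R = {x : |ψ_j(x)| ≤ 1−2ν−ε}, and estimate P(R) to within ε.
2. If the estimate is below 2ε, set φ_j = sign ψ_j. Otherwise obtain φ_j from Lemma 4, using the following pair source. Draw a window that survives to stage j, let (x,y) and (x′,y′) be its last two examples, and return x, x′ and Z = (y−ψ_j(x))(y′−ψ_j(x′)).
3. Compute a_j, and an estimate e_j of ⟨ψ_j,φ_j⟩ to within γ.
4. If |a_j − e_j| ≥ 3γ, *update*: let ψ_{j+1} be ψ_j + γ sign(a_j−e_j) φ_j, truncated to [−1,1]. Otherwise let ψ_{j+1} = ψ_j.

The run outputs sign ψ₁,…,sign ψ_J. Each stage adds polynomially many gates to the circuit for ψ_j, so the run takes polynomial time.

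Condition on the reference being pure, with rule g* in a heavy class Γ. We claim that, with probability at least 1/2, some output h has err(h,g*) ≤ ν + 3ε. In the ideal run we also correct the reference scores, so that |a_j − ⟨g*,φ_j⟩| ≤ γ for all j. By (6), such a correction is needed with probability at most 1/8. We choose the budgets so that some call fails with probability at most 1/8. It then suffices to show that the ideal run succeeds with probability at least 3/4.

*Lemma 4 applies.* Let π_j be the probability, given the history, that a fresh window survives to stage j. Every g ∈ Γ has |⟨g−g*,φ_i⟩| ≤ γ. So a pure window with rule in Γ survives whenever all its scores are within γ of their means. By (6),

$$1=\pi_1\ge\pi_2\ge\dots\ge\pi_{J+1}\ge\alpha/2. \tag{7}$$

Consider a fresh window conditioned on surviving to stage j. Let ρ = g − ψ_j if it is pure with rule g, and let ρ = 0 otherwise. By (5) and (7), it fails to be pure with probability at most χ/8.

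The last two points of the window are independent of its rules and of its survival. For a pure window, the conditional mean of Z given these points is ρ(x)ρ(x′). For any window, |Z| ≤ 4. Step 2 therefore uses a pair source for ρ with bias χ/2.

If the window is pure with weight vector w, then for x ∈ R,

$$\rho(x)\operatorname{sign}(w\cdot x)\ge1-2\nu-|\psi_j(x)|\ge\varepsilon .$$

So (3) holds with probability at least 1/2. Finally, P(R) ≥ ε whenever Lemma 4 is invoked.

*Few stages are productive.* Call stage j *productive* if it updates, or if π_{j+1} ≤ (1−γ²)π_j. In an update, ⟨g*−ψ_j,φ_j⟩ has the sign of a_j − e_j and has magnitude at least γ. Truncation cannot increase the distance to g*, so

$$E_P(g^*-\psi_{j+1})^2\le E_P(g^*-\psi_j)^2-2\gamma^2+\gamma^2 .$$

The initial value is at most 1, so there are at most γ⁻² updates. By (7), at most γ⁻² ln(2/α) stages are of the second kind. Thus at most B stages are productive.

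*A stage with large error has a chance of being productive.* Suppose that err(sign ψ_j, g*) > ν + 3ε. There are two cases.

*Case 1: the estimate of P(R) is below 2ε.* Then P(R) ≤ 3ε, so E_P|ψ_j| ≥ 1−2ν−4ε. Hence

$$\langle\psi_j-g^*,\varphi_j\rangle=E_P|\psi_j|-1+2\operatorname{err}(\operatorname{sign}\psi_j,g^*)>2\varepsilon\ge5\gamma,$$

and the stage updates.

*Case 2: Lemma 4 is invoked.* With probability at least θ/160 we obtain E⟨ρ,φ_j⟩² ≥ χ² = 400γ². Suppose that we do. Since |⟨ρ,φ_j⟩| ≤ 2, a surviving window has probability at least 75γ² of being pure with a rule g such that |⟨g−ψ_j,φ_j⟩| ≥ 10γ.

If the stage does not update, then |⟨g*−ψ_j,φ_j⟩| < 5γ. Each such g then satisfies |⟨g−g*,φ_j⟩| > 5γ. Given its rules, the window's jth group is independent of its survival so far. By (6), with probability at least 1/2 its jth score differs from a_j by more than 3γ. Therefore π_{j+1} ≤ (1−γ²)π_j.

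In both cases the stage is productive with conditional probability at least θ/160. Let τ ≤ J be the number of initial stages at which the error exceeds ν + 3ε. Summing over stages gives (θ/160) Eτ ≤ B. So Pr(τ = J) ≤ 1/4, and the claim follows. Since Γ has diameter at most γ ≤ ε, a successful run serves Γ.

*The list.* Make ⌈(2/α) ln(1/α)⌉ ≤ 3/α² independent runs and combine their outputs. Each run serves a given heavy class with probability at least α/2. So that class is missed with probability at most α, and some heavy class is missed with probability at most ακ(γ) = ε.

Finally, let N₁ bound the total number of windows drawn. It is polynomial and does not depend on N. Windows taken from the actual batch can be coupled with fresh windows until two of them overlap. An overlap has probability at most N₁²L/N. It suffices to take N ≥ max(N₁²L/ε, 1/Δ₀). □

## 4. Prediction

A prediction strategy chooses a hypothesis h_t from the examples seen before time t.

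**Theorem 7.** *There is a universal constant C such that the following holds. Let k, r ≥ 1, 0 ≤ ν < 1/2 and 0 < ε, δ ≤ 1/2, and suppose that*

$$\Delta\le\Big(\frac{\varepsilon}{kr}\Big)^{Cr^2},\qquad n\ge d^{\,C}\Big(\frac{kr}{\varepsilon}\Big)^{Cr^2}\ln\frac1\delta .$$

*There is a randomized strategy, using time (db)^C (kr/ε)^{Cr²} per example, such that for every P, every (k,r,ν)-family and every Δ-legal sequence g₁,…,g_n fixed in advance, with probability at least 1−δ,*

$$\frac1n\sum_{t=1}^n\operatorname{err}(h_t,g_t)\le\nu+\varepsilon .$$

**Proof:** We prove the bound ν + 13ε for Δ ≤ εΔ₀. Replacing ε by ε/13 then gives the theorem.

Divide time into *epochs* of the length N given by Theorem 6, and group these into *blocks* of ⌈1/α⌉ epochs. Each block starts with a list H containing only the constant hypothesis 1. After each epoch, apply Theorem 6 to its examples and add the output to H. At time t, if the preceding L−1 examples lie in the current epoch, predict with a member of H that makes the fewest mistakes on them. Otherwise predict 1.

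We always have |H| ≤ 7J/α³, so ln(2|H|) ≤ J. Also L−1 ≥ 2J/γ². Suppose that the window of the current epoch ending at t is pure. Its examples are independent of H, so Hoeffding's maximal inequality gives

$$E[\operatorname{err}(h_t,g_t)\mid H]\le\min_{h\in H}\operatorname{err}(h,g_t)+2\sqrt{\frac{\ln(2|H|)}{2(L-1)}}\le\min_{h\in H}\operatorname{err}(h,g_t)+\varepsilon. \tag{8}$$

Call an epoch *calm* if it contains at most Δ₀N irregular times. Call a calm epoch *novel* if it has a heavy class that was not heavy in any earlier calm epoch of its block. We set aside four sets of times, all determined by the rule sequence.

- The last, incomplete block contains at most εn times, by the lower bound on n.
- Epochs that are not calm contain at most Δn/Δ₀ ≤ εn times.
- Each block has at most κ(γ) = ε/α novel epochs. In complete blocks these contain at most εn times.
- In a calm epoch, consider the times t at which the window ending at t is not pure, or has its rule in a class that is not heavy. By (5), they form a fraction at most αχ/16 + ακ(γ) ≤ 2ε of the epoch.

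At every other time, the class of g_t was heavy in an earlier calm epoch of the same block. By Theorem 6, H serves that class with probability at least 1−2ε. By (8), the expected error at such a time is at most ν + 7ε. So the expected average error is at most ν + 12ε.

The total errors of different blocks are independent, and each lies between 0 and the block length. The block length is polynomial and does not depend on b. By Hoeffding's inequality and the lower bound on n, the average error exceeds its expectation by more than ε with probability at most δ. □

**Corollary 8.** *Under any fixed distribution, a sequence fixed in advance that visits at most k halfspaces and switches at most (ε/k)^C n times can be predicted with average error ε, with probability at least 1−δ. It suffices that n ≥ poly(d,k,1/ε) ln(1/δ), and the time per example is poly(d,b,k,1/ε).*

**Proof:** Take r = 1 and ν = 0. □

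The corollary covers slow walks on an unknown graph whose k nodes are unknown halfspaces. By the usual embeddings, it also covers decision lists, DNF formulas of bounded term size and polynomial threshold functions of bounded degree. Since the hypotheses h₁,…,h_n can be output together, it also solves the batch problem of estimating the whole sequence.

For a single fixed halfspace with Massart noise, Theorem 7 recovers the error ν + ε of Diakonikolas, Gouleakis and Tzamos (2019). Even in that case, efficient statistical query algorithms cannot improve on the term ν (Nasser & Tiegel, 2022).

## 5. Other kinds of change

Theorem 7 uses the independence of the schedule and the points, and this assumption appears to be necessary. Take independent examples from any distribution on which a halfspace f has error η. Set f_t = f when y_t = f(x_t), and f_t = −f otherwise. This sequence labels the data perfectly, uses two halfspaces, and has expected switching frequency at most 2η. Equivalently, one may choose f_t first and then draw x_t from a distribution that depends on it.

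An extension of Theorem 7 to either model would therefore learn halfspaces under a small constant rate of adversarial label noise. Tiegel (2023) rules this out, assuming the worst-case hardness of lattice problems.

It is more natural to hope for an extension to slow drift, in which P(f_t ≠ f_{t+1}) ≤ Δ for every t. Our proof fails there because the bias of the pair source is small only on average. The next theorem shows that the obstacle is not peculiar to our proof.

A *statistical query algorithm* (Kearns, 1998) accesses a distribution of labelled examples by asking for expectations of functions with values in [−1,1]. Each answer is accurate to within a stated tolerance.

**Theorem 9.** *Fix 0 < Δ < 1. For infinitely many d there is a finite set of triples (P,f⁺,f⁻), in which f⁺ and f⁻ are halfspaces, b ≤ d and P(f⁺ ≠ f⁻) ≤ Δ, with the following property. Choose a triple uniformly, and choose each f_t from {f⁺,f⁻} by a fair coin, so that the examples are independent and identically distributed. For any statistical query algorithm that makes d^{O(1)} queries of tolerance d^{−O(1)}, there are valid answers under which its hypothesis has expected error at least 1/2 − o(1) on the next concept.*

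Every sequence in this theorem has drift at most Δ per step. With unlimited computation, minimizing disagreements gives expected error at most Δ/2 + o(1) from polynomially many examples.

The proof is in Appendix B. It is a discrete version of the Massart noise constructions of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022), arranged so that the noise comes from a second halfspace. As with parity functions, these particular instances can be solved by algebra over a finite field. The theorem is a statement about statistical queries only.

## Appendix A: Proof of Lemma 3

**Proof:** *A linear function that detects ρ.* We first show that, for every nonzero finite measure μ on R, there is a linear function e with ∫|e| dμ = 1 and

$$E\Big(\int\rho\,e\,d\mu\Big)^2\ge\theta. \tag{9}$$

For some i, condition (3) holds with w ∈ U_i with probability at least 1/(2k). The functions x ↦ w·x with w ∈ U_i form a nonzero subspace of L¹(μ), of dimension r′ ≤ r. By Auerbach's lemma, it has a basis e₁,…,e_{r′} of unit vectors in which every unit vector has all its coordinates in [−1,1].

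When (3) holds with w ∈ U_i, scale w so that ∫|w·x| dμ = 1. Then

$$\varepsilon\le\int\rho(x)\,(w\cdot x)\,d\mu\le\sum_j\Big|\int\rho\,e_j\,d\mu\Big|.$$

So Σ_j (∫ρe_j dμ)² ≥ ε²/r on this event. Taking expectations and choosing the best j gives (9).

*Finding one set.* Let R′ ⊆ R satisfy P(R′ | R) ≥ 1/4, and let Q = P(· | R′). We construct a random set A ⊆ R′ with

$$E\big[Q(A)\,(\|z_A\|-\theta/8)\big]\ge\xi,\qquad\text{where }\xi=\frac{\theta}{512\,d^2}. \tag{10}$$

Apply Lemma 2 to Q, obtaining V, M and u. For a matrix W of Frobenius norm at most 1, put H_W(x,x′) = u(x)ᵀWu(x′), which lies in [−1,1]. Define

$$G(W)=E_{Q\times Q}\big[\tilde K H_W\big]-\frac\theta2\,E_{Q\times Q}|H_W| .$$

This function is concave. A triple from the pair source, conditioned on x,x′ ∈ R′, gives the unbiased supergradient (Z − (θ/2) sign H_W(x,x′)) u(x)u(x′)ᵀ, of norm at most 5. We can therefore maximize G to within θ/(128d²) in polynomial time.

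To bound the maximum from below, apply (9) to the measure μ(x) = Q(x)/‖Mx‖₂ on R′ ∩ V. Since M is invertible, there is a v ∈ V with e(x) = v·Mx on V, and v ≠ 0. Rescale v to unit length and put σ = E_Q|v·u|. Then (9) gives

$$E\big(E_Q[\rho\;v\cdot u]\big)^2\ge\theta\sigma^2,$$

and Lemma 2 gives σ ≥ E_Q(v·u)² ≥ 1/(4d). For W = vvᵀ, the left side above equals E[K H_W], and E|H_W| = σ². Hence

$$G(vv^{T})\ge(\theta-\theta/4-\theta/2)\,\sigma^2\ge\frac{\theta}{64d^2}.$$

The matrix W that we find thus has G(W) ≥ θ/(128d²). Write H = H_W. Using the bound on the bias once more,

$$E[KH]-\frac\theta4\,E|H|\ge\frac{\theta}{128d^2}=4\xi. \tag{11}$$

Now draw x′ from Q, a uniform sign s and a uniform threshold λ ∈ [0,1], all independently. Let

$$A=\{x\in R':\ sH(x,x')>\lambda\}.$$

For fixed x and x′, the mean of s·1_A(x) is H(x,x′)/2, and the mean of 1_A(x) is |H(x,x′)|/2. Therefore E|H| = 2 E Q(A), and

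$$E[KH]=2\,E\Big[s\,Q(A)\,E_\rho\big[z_A\,\rho(x')\big]\Big]\le4\,E\big[Q(A)\,\|z_A\|\big].$$

Substituting these into (11) gives (10).

*Covering R.* Start with R′ = R, and repeat the following at most T = ⌈16/ξ⌉ times. Estimate P(R′ | R) to within 1/8, and stop if the estimate is below 3/8. Otherwise construct A as above, add it to 𝒜 and remove it from R′. A set is constructed only when P(R′ | R) ≥ 1/4. The test stops the process only when P(R′ | R) ≤ 1/2.

Let T′ be the number of sets constructed. Applying (10) conditionally at each step gives

$$E\sum_{A\in\mathcal A}P(A\mid R)\,(\|z_A\|-\theta/8)\ \ge\ \frac\xi4\,E\,T'. \tag{12}$$

The sum is at most 2, so E T′ ≤ 8/ξ and Pr(T′ = T) ≤ 1/2. With probability at least 1/2, therefore, the sets cover at least half of R. The right side of (12) is nonnegative, so

$$E\sum_{A}P(A\mid R)\,\|z_A\|\ \ge\ \frac\theta8\,E\sum_AP(A\mid R)\ \ge\ \frac\theta{32}.$$

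Finally, let λ₀ = θ/(1000T). Estimate each P(A | R) to within λ₀, and discard A if the estimate is below 2λ₀. Each remaining set has P(A) ≥ ελ₀. The discarded sets contribute at most 6λ₀T = 0.006θ to the sum. Since 1/32 − 0.006 > 1/40, the lemma follows. □

## Appendix B: Proof of Theorem 9

**Proof:** *The construction.* Let ℓ be large, let q be a prime in [2^{ℓ/4}, 2^{ℓ/4+1}], and let T = ⌈(ℓ ln(2/Δ))^{1/2}⌉. Let I = {−(q−1)/2,…,(q−1)/2}. For a = (a₀,…,a_ℓ) ∈ I^{ℓ+1} and s ∈ {0,1}^ℓ, put

$$z_s(a)=a_0+\sum_{i=1}^{\ell}s_ia_i .$$

Let P_s be uniform on the points at which z_s ≡ 0 or 1 (mod q). Define c(jq) = −1 and c(jq+1) = 1 for integers |j| ≤ T, and c = 0 elsewhere. On the support of P_s, let f_s^± equal c(z_s) where this is nonzero, and ±1 elsewhere.

As a function of z_s on this support, each of f_s^± changes sign at most 4T+3 times. It is therefore the sign of a polynomial of degree at most 4T+3 with half-integer roots. Represent a by the vector x of all its monomials of at most this degree. Then f_s^± are halfspaces in dimension d = 2^{O(√ℓ log ℓ)}, and b ≤ d for large ℓ.

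Under P_s, the coordinates a₁,…,a_ℓ are independent and uniform. The two halfspaces can differ only where |Σ s_i a_i| ≥ Tq. By Hoeffding's inequality, this has probability at most 2exp(−2T²/ℓ) ≤ Δ.

*Near-orthogonality.* For the rest of the proof, inner products and norms refer to the uniform distribution on I^{ℓ+1} × {−1,1}. Relative to it, a labelled example has density 1 + D_s, where

$$D_s(a,y)=\mu_s(a)-1+y\,\sigma_s(a),\qquad \mu_s=\frac q2\,1\{z_s\equiv0,1\},\qquad\sigma_s=\frac q2\,c(z_s).$$

We have ‖D_s‖² ≤ q. For s ≠ s′, the forms z_s and z_{s′} are linearly independent modulo q. Their residues are thus independent and uniform, and ⟨D_s,D_{s′}⟩ = ⟨σ_s,σ_{s′}⟩.

By symmetry, assume that s_i = 1 and s′_i = 0 for some i. Let s″ be s with its ith bit set to zero. Fix all coordinates except a_i. Then z_{s′} is fixed, and z_s is uniform on the q consecutive integers centred at z_{s″}.

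The values of c on this interval cancel unless an end of the interval separates a pair {jq, jq+1}. That requires z_{s″} ≡ (q+1)/2, and in that case the conditional mean of σ_s is at most 1/2 in magnitude. Hence

$$|\langle D_s,D_{s'}\rangle|\le\frac q4\,\Pr\Big(z_{s''}\equiv\frac{q+1}2\ \text{ and }\ z_{s'}\equiv0\text{ or }1\Big)\le\frac1{2q},$$

because the probability is 0 if s″ = s′ and 2/q² otherwise.

*Counting.* We finish with the standard argument (see Feldman et al., 2017). Let |φ| ≤ 1, and suppose that N values of s satisfy |⟨D_s,φ⟩| > q^{−1/2}. Summing these D_s with the appropriate signs gives

$$\frac{N^2}{q}\le\Big\|\sum\pm D_s\Big\|^2\le Nq+\frac{N^2}{2q}.$$

So N ≤ 2q² ≤ 8·2^{ℓ/2}.

For large ℓ, the algorithm makes fewer than 2^{ℓ/4} queries, each of tolerance at least q^{−1/2}. Fix its random choices, and answer each query with its expectation under the uniform distribution. Let h be the output, and treat yh(x) as one more query. For all but a fraction O(2^{−ℓ/4}) of the values of s, all the answers are valid and |E[yh(x)]| ≤ q^{−1/2}. For these s, the average of the errors of h on f_s⁺ and f_s⁻ is at least (1 − q^{−1/2})/2. For the remaining s, answer truthfully. Averaging over s and the random choices completes the proof. □
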